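# A Square-Root Law for Making Sparse Regression Tuning-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much reliability is lost when an arbitrary sparse regression algorithm is made tuning-free, for fixed designs with Gaussian noise. Suppose the sparsity is at most $K$ and the algorithm, when told the sparsity, misses the support with probability at most $\delta=K^{-c}$. We consider guarantees that are uniform in the number of variables $p$. For $c>1$, we construct an example in which every estimator fails with probability at least $\sqrt{K\delta}\,K^{-o(1)}$. For $c<1$, we construct one in which every estimator fails with probability tending to one, although the algorithm is consistent. In both examples the noise variance is known, $p$ is very large, and the supports can be arbitrarily well separated. For $c>1$ the bound is sharp. A procedure making $O(K\log^2K)$ black-box calls attains it with unknown noise variance, provided the sample size grows faster than $K$ and a separation parameter grows faster than $\log K$.

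## 1 Introduction

Algorithms that recover the support of a sparse vector $\beta^*\in\mathbb R^p$ from $y=X\beta^*+w\in\mathbb R^n$ usually need the sparsity $k$ or the noise level as an input. Vats and Baraniuk [1] proposed path thresholding (PaTh) to remove this input from *any* algorithm. If the algorithm fails with probability at most $p^{-c}$ when given $k$, with $c>1$, their theorem bounds the failure probability of PaTh by roughly $p^{1-c}$. Every term of their sample-size condition carries a factor $\log p$, and they ask whether that condition is tight.

Other ways to avoid tuning include the scaled Lasso [2], residual ratio thresholding [3], and adaptive minimax selectors [4]. Their conditions also depend on $p$. Gao and Aragam [5] show, for Gaussian random designs, that knowing only a bound $K\ge k$ amounts to replacing $k$ by $K$ in the optimal sample size. Verzelen [6] shows that, for prediction with fixed designs in ultra-high dimension, one cannot adapt to both sparsity and variance. These results do not determine the cost of tuning a given black box. The black box has already searched through the $p$ variables and has left only $K$ candidates. One might hope that choosing among them costs almost nothing once the supports are well separated.

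In this paper, we show that this hope is false and find the exact exponent of the cost. Let $\delta=K^{-c}$ bound the failure probability of the black box. Among guarantees that are uniform over $p$, designs and algorithms, and under the $p$-free conditions (4) below:

1. If $c>1$, the best possible failure probability is $\sqrt{K\delta}\,K^{o(1)}$.
2. If $c<1$, it tends to one. Even a shortlist of $K^{o(1)}$ models can miss the support with probability tending to one.

Thus the requirement $c>1$ of [1] becomes a sharp threshold once $p$ is replaced by $K$. The lower bound uses a purpose-built design and algorithm, and it applies to all estimators regardless of running time.

Section 2 sets up the problem. Section 3 gives the lower bound, and Section 4 gives a procedure that attains it. Section 5 relates both to list decoding, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

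We observe $y=X\beta^*+w$. An algorithm is a deterministic measurable map that returns, for each $s\le K$, a set $\mathsf A_s(y)=\mathsf{Alg}(y,X,s)$ of $s$ variables. Our standing assumptions are as follows.

- **(A1)** $X\in\mathbb R^{n\times p}$ is fixed, $\|X_i\|^2=n$ for all $i$, and $w\sim\mathcal N(0,\sigma^2I)$.
- **(A2)** The support $S^*$ of $\beta^*$ has size $k$, where $1\le k\le K\le p$.
- **(A3)** $\mathbb P(\mathsf A_k(y)\ne S^*)\le\delta$.

Nothing is assumed about the algorithm at other sparsity levels, signals or noise levels. A *wrapper* is a possibly randomized procedure that sees $y$, $X$, $K$ and $\delta$, may call the algorithm on any inputs, and returns a set $\widehat S$.

Let $\Pi[S]$ be the orthogonal projection onto the span of the columns in $S$. Let $\Pi^\perp[S]=I-\Pi[S]$, and let $\mathcal L(S)=\|\Pi^\perp[S]y\|^2$ be the loss. With $\beta_{\min}=\min_{i\in S^*}|\beta_i^*|$, define
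$$
\rho_{2k}=\min_{A\supseteq S^*,\,|A|\le2k}\ \min_{v\ne0}\frac{\|X_Av\|^2}{n\|v\|^2},\qquad \gamma^2=\frac{n\rho_{2k}\beta_{\min}^2}{\sigma^2}.
$$
We call $\gamma^2$ the *separation*, because
$$
\|\Pi^\perp[V]X\beta^*\|^2\ge\sigma^2\gamma^2|S^*\setminus V|\quad\text{whenever }|V|\le k. \tag{1}
$$
The condition of [1] implies both $n\ge2ck\log p/\rho_{2k}$ and $\gamma^2\ge8c\log p$. We ask what is achievable when $\gamma^2$ is not required to grow with $p$.

## 3 The Cost of Not Knowing the Sparsity

### 3.1 Motivating Example

The following heuristic explains the construction. Observe many independent signs in Gaussian noise, with $\nu\ll1$ signs flipped on average. Recovering all of them fails with probability about $\nu$. If their parity is revealed, one doubtful sign can be corrected, and the failure probability drops to about $\nu^2$. If $\log_2K$ random parities are revealed too, it drops to about $\nu^2/K$.

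We encode each sign vector as a support whose *size* spells out these parities. Then $\delta\approx\nu^2/K$, while an estimator that is not told the size fails with probability $\nu\approx\sqrt{K\delta}$.

### 3.2 The Lower Bound

**Theorem 3.1.** *Let $K\ge4$ and $G>0$. In each case below there are $n<p$, a design $X$, an algorithm, and a finite family $\mathcal B$ of regression vectors with the following properties. With $\sigma=1$, every $\beta^*\in\mathcal B$ satisfies (A1)–(A3) and*
$$
k>K/4,\qquad\gamma^2\ge G,\qquad n\ge G\,k\log p/\rho_{2k}. \tag{2}
$$
*Moreover, for $\beta^*$ uniform on $\mathcal B$:*

*(a) If $0<\delta\le1/K$, then every estimator satisfies*
$$
\mathbb P(\widehat S\ne S^*)\ge\sqrt{K\delta}\,\exp\!\big(-4\sqrt{\log(1/\delta)}-11\big). \tag{3}
$$

*(b) If $\delta=K^{-c}$ with $0<c<1$ and $K\ge8^{4/(1-c)}$, then every data-dependent list of $\ell$ sets contains $S^*$ with probability at most $\ell K^{-(1-c)^2/64}$.*

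The proof is in Appendix A. One algorithm serves the whole family, so every wrapper is an estimator to which the theorem applies.

**Remark 3.1** (Consistency). In case (b), the true support lies on the solution path with probability tending to one as $K\to\infty$, yet no rule can select it consistently. No separation condition that depends only on $K$ and $\delta$ repairs this.

**Remark 3.2** (Shortlists). In [1], PaTh is also used to prune the path to a few models. Case (b) shows that, in general, polynomially many models must be kept.

**Remark 3.3** (Size of the example). The example has $\log p\asymp n^{1/3}$ and a small $\rho_{2k}$, and $K$ is at most logarithmic in $n$ when $G\ge1$. It meets the first requirement of [1] quoted in Section 2 but not the second, so it does not contradict the theorem there.

## 4 A Wrapper That Attains the Bound

### 4.1 Overview

The wrapper compares two candidates by partly resampling the residual of the worse-fitting one and running the algorithm again. A candidate that owes its better fit to noise tends to disappear, while the true support tends to persist. Rerunning a selector on perturbed data is an established idea [7, 8]. The fragility of overfitted outputs is a form of the Gaussian noise sensitivity of small sets [9]. To reach the exact exponent, we have to choose the size of the perturbation and the order of the comparisons carefully.

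Fix $c>1$ and a sequence $b=b_K\to\infty$ with $b\le\log K$, such as $b=\log\log K$. We take $K$ large enough that $b>c+1$.

**Algorithm 1.**

1. *Filter.* For $s=1,\dots,K$, compute $T=\mathsf A_s(y)$ and keep it if
$$\mathsf A_s\big(\Pi[T]y+(1+n^{-1/2})^{1/2}\,\Pi^\perp[T]y\big)=T.$$
Among the kept sets, retain those whose loss is at most $1+3b^{-1/2}$ times the smallest. If there are none, return $\emptyset$.
2. *Tournament.* Sort the retained sets by decreasing loss and make the first one the champion. Each later set $U$ duels the current champion $T$, and the winner becomes the champion. Return the last champion.

**The duel.** Put $d=|T\triangle U|$, $\Delta=\mathcal L(T)-\mathcal L(T\cup U)$, $n_T=\operatorname{rank}\Pi^\perp[T]$ and $\widehat\sigma^2=\mathcal L(T)/n_T$.

(i) If $\Delta\le b\,d\,\widehat\sigma^2\log K$, the smaller set wins.

(ii) Otherwise, call the duel *far* if $\big||T|-|U|\big|>\sqrt K$, and *near* if not. Define $L$ and $D$ by the table below. Let $\tau^2$ be $2L\widehat\sigma^4/\Delta$ rounded down to an integer power of $1+1/\log K$. Make $\lceil\log^2K\rceil$ independent draws
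$$
y'=\Pi[T]y+\sqrt{1-\tau^2/\widehat\sigma^2}\;\Pi^\perp[T]y+\tau Dz,\qquad z\sim\mathcal N(0,I).
$$
If more than half of the draws vote for $T$, then $T$ wins. Otherwise $U$ wins.

| | $L$ | $D$ | A draw votes for $T$ if |
|---|---|---|---|
| far | $\frac{c+1}2\log K$ | $I$ | $\mathsf A_{\lvert U\rvert}(y')\ne U$ |
| near | $\frac c2\log K$ | $\Pi^\perp[T]$ | $\mathsf A_{\lvert U\rvert}(y')\ne U$ and $\mathsf A_{\lvert T\rvert}(y')=T$ |

The wrapper makes $O(K\log^2K)$ calls and otherwise solves only least-squares problems. It is not given $k$, $\sigma$, $\beta_{\min}$ or $\rho_{2k}$.

### 4.2 Optimality

**Theorem 4.1.** *Fix $c>1$ and $(b_K)$ as above. Assume (A1)–(A3) with $\delta=K^{-c}$, and*
$$
n\ge bK,\qquad\gamma^2\ge b^2\log K. \tag{4}
$$
*Then Algorithm 1 satisfies $\mathbb P(\widehat S\ne S^*)\le K^{(1-c)/2+o(1)}$ as $K\to\infty$. The $o(1)$ term depends only on $c$ and $(b_K)$.*

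The proof is in Appendix B. Theorem 3.1 with $G=4b^2\log K$ gives instances that satisfy (4), so the two bounds combine.

**Corollary 4.1** (Square-root law). *Let $\mathcal R(K,c)$ be the infimum over wrappers of the worst-case failure probability over all instances satisfying (A1)–(A3) with $\delta=K^{-c}$ and (4). As $K\to\infty$,*
$$
\mathcal R(K,c)=K^{(1-c)/2+o(1)}\quad\text{for }c\ge1,\qquad\mathcal R(K,c)\to1\quad\text{for }0<c<1.
$$

**Remark 4.1** (Separation). The condition on $\gamma^2$ is optimal up to the factor $b^2$, which may grow arbitrarily slowly. Take $X=\sqrt n\,I$ and $\mathsf A_s\equiv\{1,\dots,s\}$. Compare the supports $\{1\}$ and $\{1,2\}$, with all nonzero entries equal to $\gamma\sigma/\sqrt n$. The algorithm never fails, but every estimator errs on one of the two with probability at least $\Phi(-\gamma/2)$, where $\Phi$ is the standard normal distribution function. A polynomially small failure probability therefore requires $\gamma^2\gtrsim\log K$.

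## 5 Connections to List Decoding

A solution path is a list of $K$ candidates, so tuning resembles the passage from list decoding to unique decoding. Pernice, Sprumont and Wootters [10] carry out this passage for linear codes of large distance on symmetric channels; see also [11]. They start from worst-case list decodability and obtain unique decoding at a slightly lower noise level. Theorem 4.1 concerns Gaussian noise, keeps the noise level fixed, and needs no linear structure on the set of signals. The hypotheses differ, and neither result implies the other.

Appendix A uses Gallager's random coding bound [12] with the random parity checks familiar from linear codes. We apply it to a cube whose side length grows with its dimension. The resulting bound (6) depends on the cube only through a parameter $\nu$, which is essentially the expected number of flipped signs. This is why the separation can be arbitrarily large.

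## 6 Conclusions

For guarantees uniform in $p$, and under (4), making an arbitrary algorithm tuning-free turns a failure probability $\delta=K^{-c}$ into $\sqrt{K\delta}\,K^{o(1)}$ when $c>1$. It is impossible in general when $c<1$.

We do not know whether the same loss occurs when $p$ is polynomial in $K$, or when $\rho_{2k}$ is bounded below. The exact size of the smallest reliable shortlist for $c<1$ also remains open.

## Appendix A. Proof of Theorem 3.1

Let $\phi$ be the standard normal density. The parameters $\nu>0$, $r\in(0,1)$ and $\lambda\ge1$ are chosen at the end, as functions of $K$ and $\delta$. For a large integer $m$, let $t>0$ solve $m\phi(t)/t=\nu$, so that $t\to\infty$ as $m\to\infty$. For $x\in\mathbb F_2^m$, put
$$
\mu_x=t\big((-1)^{x_1},\dots,(-1)^{x_m},1\big)\in\mathbb R^{m+1}.
$$
We will construct a family $\mathcal B=\{\beta_x\}$ with distinct supports and $X\beta_x=(\mu_x,0)$.

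**Estimating $x$ without the sparsity.** Under the uniform prior, the Bayes rule reads off the signs of $y_1,\dots,y_m$. Since $\Phi(-t)\ge\phi(t)/(2t)$ for $t\ge1$, every estimator is correct with probability at most
$$
(1-\Phi(-t))^m\le e^{-\nu/2}. \tag{5}
$$
Applied to each entry of a list of length $\ell$, this bounds the probability that the list contains $S^*$ by $\ell e^{-\nu/2}$.

**Estimating $x$ from a hash.** Choose $J=2^j$ with $K/4<J\le K/2$. Let $H\in\mathbb F_2^{j\times m}$ have an all-ones first row and independent uniform entries elsewhere. Given $Hx$, decode by maximizing $\sum_i(-1)^{x_i'}y_i$ over all $x'$ with $Hx'=Hx$.

The variables $g_i=(-1)^{x_i}y_i$ are i.i.d. $\mathcal N(t,1)$. A decoding error requires a nonempty set $I$ with $H\mathbf 1_I=0$ and $\sum_{i\in I}g_i\le0$. The probability $\delta(H)$ of this event does not depend on $x$.

The first row of $H$ excludes $|I|=1$. For any other nonempty $I$, we have $\mathbb P(H\mathbf 1_I=0)\le2/J\le8/K$. Put $\xi_i=e^{-2tg_i/(1+r)}$. Conditionally on $g$, the event has probability at most
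$$
\min\Big\{1,\ \frac8K\sum_{|I|\ge2}\prod_{i\in I}\xi_i\Big\}\le\Big(\frac8{K\lambda^2}\Big)^r\prod_{i=1}^m(1+\lambda\xi_i)^r.
$$
Now use $(1+z)^r-1\le\min\{z,z^r\}$ and $\phi(g-t)\le\phi(t)e^{tg}$, and substitute $v=tg-\frac{1+r}2\log\lambda$. This gives
$$
\mathbb E(1+\lambda\xi_i)^r-1\le\frac{\phi(t)}t\,\lambda^{(1+r)/2}\int_{\mathbb R}e^{-|v|\frac{1-r}{1+r}}\,dv\le\frac{4\nu\lambda}{m(1-r)}.
$$
By independence and averaging over $H$, we can fix an $H$ with
$$
\delta(H)\le\Big(\frac8{K\lambda^2}\Big)^r\exp\Big(\frac{4\nu\lambda}{1-r}\Big). \tag{6}
$$

**Turning the hash into the sparsity.** Read $Hx$ as an integer in $\{0,\dots,J-1\}$ and put $k_x=J+1+Hx$, so that $K/4<k_x\le K$. Give each $x$ its own block $S_x$ of $k_x$ variables. The total number of variables satisfies $2^m\le p\le K2^m$. Put $n=m^3$.

For an absolute constant $C$, there is a matrix $\Gamma$ with $p$ columns and any given number of rows exceeding $Cs\log p$ such that
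$$
\tfrac12\|u\|^2\le\|\Gamma u\|^2\le\tfrac32\|u\|^2\quad\text{for all $s$-sparse }u
$$
(see [13]). For large $m$, take such a $\Gamma$ with $n-m-1$ rows and $s=2K^2$. Put $M^2=8K(m+1)t^2$. For $i\in S_x$, define
$$
v_i=\Big(\frac{\mu_x}{k_x},\ M\,\Gamma\Big(e_i-\frac{\mathbf 1_{S_x}}{k_x}\Big)\Big),\qquad X_i=\frac{\sqrt n\,v_i}{\|v_i\|},\qquad(\beta_x)_i=\frac{\|v_i\|}{\sqrt n},
$$
and let $\beta_x$ vanish off $S_x$. Then $X\beta_x=(\mu_x,0)$ and $M^2/4\le\|v_i\|^2\le2M^2$.

At a level $s$ that equals some $k_x$, the algorithm runs the decoder with hash value $s-J-1$ and returns the block of the decoded vector. At other levels it returns $\{1,\dots,s\}$. For every $\beta_x$, its failure probability at level $k_x$ is bounded by (6).

**Verifying the separation.** Let $u$ be supported on a set $A\supseteq S^*$ with $|A|\le2k$. Write $\bar u_x$ for the mean of $u$ on $S_x$, and put $u^\circ=u-\sum_x\bar u_x\mathbf 1_{S_x}$. Then $u^\circ$ is $2K^2$-sparse, and
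$$
\sum_iu_iv_i=\Big(\sum_x\bar u_x\mu_x,\ M\Gamma u^\circ\Big).
$$

Let $\mathcal F=\{x:S_x\subseteq A\}$. Since $|A\setminus S^*|\le2J$ and every block has more than $J$ elements, $|\mathcal F|\le2$. We have $\|\mu_x\|^2=(m+1)t^2$, and $|\langle\mu_x,\mu_{x'}\rangle|\le(m-1)t^2$ for $x\ne x'$. Hence
$$
\Big\|\sum_{x\in\mathcal F}\bar u_x\mu_x\Big\|^2\ge2t^2\sum_{x\in\mathcal F}\bar u_x^2.
$$
If $x\notin\mathcal F$, some coordinate of $u^\circ$ in $S_x$ equals $-\bar u_x$, so $\sum_{x\notin\mathcal F}\bar u_x^2\le\|u^\circ\|^2$. At most $2K$ of these terms are nonzero, and Cauchy–Schwarz gives
$$
\Big\|\sum_{x\notin\mathcal F}\bar u_x\mu_x\Big\|^2\le\frac{M^2}4\|u^\circ\|^2.
$$
Using $\|f+g\|^2\ge\frac12\|f\|^2-\|g\|^2$ and the lower bound on $\Gamma$, we obtain
$$
\Big\|\sum_iu_iv_i\Big\|^2\ge t^2\sum_{x\in\mathcal F}\bar u_x^2+\frac{M^2}4\|u^\circ\|^2\ge t^2\Big(\sum_x\bar u_x^2+\|u^\circ\|^2\Big)\ge\frac{t^2}K\|u\|^2.
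$$
Together with the bounds on $\|v_i\|$, this yields
$$
\rho_{2k}\ge\frac{t^2}{2KM^2}=\frac1{16K^2(m+1)},\qquad\gamma^2\ge\frac{t^2}{8K}.
$$
For fixed $K$, it follows that $k\log p/\rho_{2k}=O(m^2)$. So (2) and $n<p$ hold once $m$ is large.

**Choosing the parameters.** For (a), put
$$
Q=\big(\sqrt{\log(1/\delta)}+4\big)^2,\qquad\nu=\sqrt{K/8}\,e^{-Q/2}\le1,\qquad\lambda=1/\nu,\qquad r=1-2/\sqrt Q.
$$
The right side of (6) equals $e^{-Q+4\sqrt Q}\le\delta$. By (5), every estimator fails with probability at least $1-e^{-\nu/2}\ge\nu/3$, which exceeds the right side of (3).

For (b), put $\lambda=1$, $r=(1+c)/2$ and $\nu=\frac{(1-c)^2}{32}\log K$. The right side of (6) is at most $8K^{-c-(1-c)/4}\le K^{-c}$, and $e^{-\nu/2}=K^{-(1-c)^2/64}$. ∎

## Appendix B. Proof of Theorem 4.1

Rescale so that $\sigma=1$. This only multiplies the grid of values of $\tau^2$ by a constant. Write
$$
\Lambda=\log K,\quad\mu=X\beta^*,\quad P=\mathcal N(\mu,I),\quad\Pi_*=\Pi[S^*],\quad F=\{y:\mathsf A_k(y)\ne S^*\},
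$$
so that $P(F)\le\delta$. All constants and $o(\cdot)$ terms depend only on $c$ and $(b_K)$.

**Three Gaussian facts.** Here $D$ is any orthogonal projection.

*(G1)* Suppose two Gaussian laws have covariance $\tau^2D$, and their means differ by a vector in the range of $D$ of norm at most $\tau x$. An event with probability at least $\Phi(-u)$ under one has probability at least $\Phi(-u-x)$ under the other. This is the Neyman–Pearson lemma.

*(G2)* If $0\le h\le K^{-1/2}$ and $h^2\operatorname{rank}D\le1$, then $\mathcal N(\mu,I+hD)$ gives $F$ mass at most $\delta K^{o(1)}$. Indeed, for fixed $q\ge2$, the $q$-th moment under $P$ of the likelihood ratio is
$$
\big[(1+h)^{q-1}(1-(q-1)h)\big]^{-\operatorname{rank}D/2}\le\big(1-(q-1)^2h^2\big)^{-\operatorname{rank}D/2}=O_q(1).
$$
Hölder's inequality gives the bound $O_q(\delta^{1-1/q})$, and $q$ is arbitrary.

*(G3)* For $0<\tau<1$, let $O^D_\tau$ be the Ornstein–Uhlenbeck kernel
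$$
y\mapsto y-\big(1-\sqrt{1-\tau^2}\big)D(y-\mu)+\tau Dz.
$$
After a change of time, these kernels form a Markov semigroup that is symmetric on $L^2(P)$. Stein's maximal theorem [14, Ch. III] gives $\|\sup_\tau|O_\tau^Df|\|_q\le C_q\|f\|_q$ for $q>1$, with $C_q$ depending only on $q$. Apply Markov's inequality with $q$ arbitrarily close to $1$. For $K^{-O(1)}\le\theta\le1$, we get
$$
P\big(\sup\nolimits_\tau O_\tau^D(y,F)\ge\theta\big)\le\delta\,\theta^{-1}K^{o(1)}.
$$

**A good event.** Outside an event of probability $O(\delta)$, we have $y\notin F$ and, for a constant $C$,
$$
\big|\|w\|^2-n\big|\le C\sqrt{n\Lambda},\qquad|\mathcal L(S^*)-(n-k)|\le C\sqrt{n\Lambda},\qquad\|\Pi_*w\|^2\le4K, \tag{7}
$$
$$
\|\Pi^\perp[V]\Pi_*w\|^2\le C\,|S^*\setminus V|\,\Lambda\quad\text{for every set }V. \tag{8}
$$
The bounds (7) are chi-square tail bounds. The left side of (8) is at most $\|(\Pi_*-\Pi[S^*\cap V])w\|^2$, which is $\chi^2_\ell$ with $\ell=|S^*\setminus V|$. There are at most $K^\ell$ choices of $S^*\cap V$, and $\mathbb P(\chi_\ell^2>x)\le2^{\ell/2}e^{-x/4}$. A union bound gives (8).

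**The filter.** Put $h=n^{-1/2}$, $\kappa=b^{-1/2}$ and $\psi_T=\Pi[T]+\sqrt{1+h}\,\Pi^\perp[T]$. By (G2), $\psi_{S^*}y\notin F$ except with probability $\delta K^{o(1)}$.

Suppose that (7) holds and $\mathcal L(T)\le(1-\kappa)n$. Then $\|w\|^2\le(1+\kappa/2)n$, so both $\mathcal L(T)$ and $\|w\|\sqrt{\mathcal L(T)}$ are at most $(1-\kappa/4)n$. Expanding the square gives
$$
\|\psi_Ty-\mu\|^2-\|w\|^2\le hn(1-\kappa/4).
$$
Since $n_T\ge(1-1/b)n$, we also have $\log\det\psi_T\ge\frac{hn}2(1-\kappa/8)$. The change of variables $y\mapsto\psi_Ty$ therefore shows that
$$
P\big(\text{(7) holds},\ \mathcal L(T)\le(1-\kappa)n,\ \mathsf A_s(\psi_Ty)=T\big)\le e^{-\kappa\sqrt n/16}\,P(\mathsf A_s(y)=T).
$$
The sum over all $T$ and $s$ is at most $Ke^{-\kappa\sqrt n/16}=o(\delta)$.

Note that $(1+3\kappa)(1-\kappa)\ge1+\kappa/2$. Thus there is an event $\mathcal G$, of probability at least $1-\delta K^{o(1)}$, on which (7) and (8) hold, $S^*$ is retained, and every retained set has loss $(1+o(1))n$. We work on $\mathcal G$ from now on.

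Consider any possible duel involving $S^*$. This is a pair of distinct retained sets with $\mathcal L(T)\ge\mathcal L(U)$ and $S^*\in\{T,U\}$. It has $\widehat\sigma^2=1+o(1)$. Put
$$
a=\sqrt\Delta,\qquad W=\Pi[T\cup U],\qquad E=W-\Pi[T].
$$
Then $E$ is a projection of rank at most $d$, and
$$
\|Ey\|=a,\qquad\|(W-\Pi[U])y\|\le a,\qquad\|\Pi[T]y-\Pi[U]y\|\le2a. \tag{9}
$$

**Rule (i) never eliminates $S^*$.** Suppose that the opponent $V$ is smaller than $S^*$, so $\ell=|S^*\setminus V|\ge d/2$. Writing $\mu=\Pi_*y-\Pi_*w$ and using (1), (8) and (9), we get
$$
\gamma\sqrt\ell\le\|\Pi^\perp[V]\mu\|\le2a+\sqrt{C\ell\Lambda}.
$$
Hence $\Delta\ge(1-o(1))b^2d\Lambda/8$, and rule (i) does not apply.

It remains to treat duels decided by rule (ii). For these,
$$
a^2\ge(1-o(1))\,b\,d\,\Lambda,\qquad\tau^2a^2=(2+o(1))L,\qquad\tau^2d=o(1). \tag{10}
$$
In particular, $\tau^2\le K^{-1/2}$ in a far duel.

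**Removing the variance estimate.** Put $\alpha=\sqrt{1-\tau^2}$ and define the *ideal draw*
$$
y'=\Pi[T]y+\alpha\,\Pi^\perp[T]y+\tau Dz.
$$
Let $\eta=|\mathcal L(T)-n_T|$. We know that $\eta=o(n)$. Since $0\le\mathcal L(T)-\mathcal L(U)\le a^2$ and $|n_T-n_U|\le d$, (7) also gives $\eta\le C\sqrt{n\Lambda}+2a^2$. Thus
$$
\eta^2\le\max\{4C^2n\Lambda,\ 4a^2\eta\}=o(na^2).
$$
The means of the actual and ideal draws differ by a vector in the range of $D$, of norm $O(\tau^2\eta/\sqrt n)=\tau\cdot o(\sqrt\Lambda)$.

By (G1), there is a deterministic $u=o(\sqrt\Lambda)$ with the following property. Given $y$, any event with probability at least $1/6$ for an actual draw has probability at least
$$
\theta:=\Phi(-u)=K^{-o(1)}
$$
for an ideal draw.

**A change of variables for the ideal draw.** Define
$$
R=\tfrac12\big(\|E(y'-\mu)\|^2-\|Ew\|^2\big).
$$
In this step only, $T$, $U$ and $\tau$ are nonrandom, with $S^*\in\{T,U\}$ and $\tau^2d\le1/2$. In the far case we also require $T=S^*$. Let $P'=P$ in the near case and $P'=\mathcal N(\mu,I+\tau^2\Pi_*)$ in the far case. For $y\sim P$, every Borel set $B$ and every real $x$, we claim that
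$$
\mathbb P(y'\in B,\ R\le x)\le2e^xP'(B). \tag{11}
$$

The components of $(y,y')$ in the ranges of $\Pi[T]$, $I-W$ and $E$ are independent. Since $(I-W)\mu=0$, the first two components of $y'$ have their $P'$-laws. For the third, fix $Ez$ and change variables from $Ey$ to $Ey'=\alpha Ey+\tau Ez$. The ratio of the densities at these two points is $e^R$, and the Jacobian factor is at most $\alpha^{-d}\le2$. This proves (11).

**The typical value of $R$.** Return to a possible duel on $\mathcal G$. If $T=S^*$, then $Ew=Ey$. If $U=S^*$, then
$$
Ew=E(W-\Pi_*)y+E\,\Pi^\perp[T]\Pi_*w.
$$
In both cases, (8)–(10) give $\|Ew\|\le(1+o(1))a$.

Put $u'=\sqrt{2\log(6/\theta)}=o(\sqrt\Lambda)$. Call an ideal draw *typical* if
$$
\|Ez\|\le\sqrt d+u'\quad\text{and}\quad|\langle Ez,Ew\rangle|\le u'\|Ew\|.
$$
Given $y$, a draw is atypical with probability at most $3e^{-u'^2/2}=\theta/2$.

For a typical draw, (10) shows that $E(y'-y)=-(1-\alpha)Ey+\tau Ez$ has norm $o(\sqrt\Lambda)$, and that
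$$
R=-(1-\alpha)\langle Ey,Ew\rangle+o(\Lambda).
$$
Since $(1-\alpha)a^2=L+o(\Lambda)$, a typical draw satisfies
$$
R\le-L+o(\Lambda)\ \text{ if }T=S^*,\qquad R\le L+o(\Lambda)\ \text{ if }U=S^*. \tag{12}
$$
It also satisfies
$$
L\le\tau^2\|Ey'\|^2\le3L. \tag{13}
$$
For given $T$, $U$ and $y'$, only $O(\Lambda)$ grid values of $\tau$ satisfy (13).

**The four ways to lose.** Let $\pi$ be the probability, given $y$, that an actual draw votes for $T$. By Hoeffding's inequality, except with probability $Ke^{-\Lambda^2/18}$, each duel played under rule (ii) is won by $T$ if $\pi\ge2/3$ and by $U$ if $\pi\le1/3$. So it suffices to bound the probability that $y\in\mathcal G$ and some possible duel falls under one of the four cases below. Each case is an event that depends on $y$ alone.

*Case 1: $T=S^*$, and an actual draw has $\mathsf A_{|U|}(y')=U$ with probability at least $1/6$.*

Fix $s=|U|$ and call this event $\mathcal E_s$. On $\mathcal E_s$, an ideal draw is typical and has $\mathsf A_s(y')=U$ with probability at least $\theta/2$. Put
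$$
B_{U,\tau}=\{y':\mathsf A_s(y')=U\text{ and (13) holds}\}.
$$
Summing (11) over the possible values of $U$ and $\tau$, and using (12), gives
$$
\frac\theta2\,P(\mathcal E_s)\le2e^{-L+o(\Lambda)}\sum_{U,\tau}P'(B_{U,\tau}).
$$
A point $y'$ determines $U$, so it lies in $O(\Lambda)$ of these sets. The densities $f_h$ of $\mathcal N(\mu,I+h\Pi_*)$ have Fisher information at most $k/2$ in $h$, so
$$
\int\sup_{0\le h\le K^{-1/2}}f_h\ \le\ 1+\int_0^{K^{-1/2}}\!\!\int|\partial_hf_h|\ dh\ \le\ 2.
$$
The sum is therefore $O(\Lambda)$, and $P(\mathcal E_s)\le e^{-L}K^{o(1)}$. There are at most $2\sqrt K$ near levels and at most $K$ far levels. The total is at most
$$
\big(2\sqrt K\,K^{-c/2}+K\cdot K^{-(c+1)/2}\big)K^{o(1)}=K^{(1-c)/2+o(1)}.
$$

*Case 2: $T=S^*$, the duel is near, and an actual draw lies in $F$ with probability at least $1/6$.*

Whatever the opponent, the ideal draw has kernel $O_\tau^{I-\Pi_*}$. By (G3), this case has probability at most $\delta K^{o(1)}$.

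*Case 3: $U=S^*$, the duel is near, and $\pi>1/3$.*

Fix $s=|T|$. With probability at least $\theta/2$, an ideal draw is typical and lies in
$$
B_{T,\tau}=\{y'\in F:\mathsf A_s(y')=T\text{ and (13) holds}\}.
$$
These sets lie in $F$ and cover each point $O(\Lambda)$ times. Summing (11) as in Case 1, now with $P'=P$ and the second bound in (12), gives probability at most $e^L\delta K^{o(1)}$. The sum over the near levels is at most
$$
2\sqrt K\,K^{c/2}K^{-c+o(1)}=K^{(1-c)/2+o(1)}.
$$

*Case 4: $U=S^*$, the duel is far, and $\pi>1/3$.*

A union bound over levels would be too costly here, so we remove $T$ from the kernel. The ideal draw is $\alpha y+(1-\alpha)\Pi[T]y+\tau z$. Let $Q_\tau$ be the kernel
$$
y\mapsto\alpha y+(1-\alpha)\Pi_*y+\tau z.
$$
By (9) and (10), the two means differ in norm by at most $2(1-\alpha)a=(1+o(1))\tau\sqrt{2L}$. Thus (G1) gives
$$
Q_\tau(y,F)\ge\Phi\big(-(1+o(1))\sqrt{2L}\big)=e^{-L}K^{-o(1)}. \tag{14}
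$$

Suppose first that $\tau^2\le1/K$. By (7), the means of $Q_\tau$ and $O_\tau^I$ differ in norm by $(1-\alpha)\|\Pi_*w\|\le2\tau$. By (G1), the bound (14) then holds for $O_\tau^I$ too. By (G3), this happens for some $\tau$ with probability at most $e^L\delta K^{o(1)}$.

Otherwise, $\tau^2$ is one of $O(\Lambda^2)$ grid values in $(1/K,K^{-1/2}]$. For each of them, $Q_\tau$ maps $P$ to $\mathcal N(\mu,I+\tau^2\Pi_*)$. Markov's inequality and (G2) again bound the probability of (14) by $e^L\delta K^{o(1)}$. In a far duel, $e^L\delta=K^{(1-c)/2}$.

Combining the four cases with the earlier exceptional events, we find that, except with probability $K^{(1-c)/2+o(1)}$, the set $S^*$ is retained and wins every duel that it plays. It is then the output. ∎
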